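# Critical control authority for moment stability of orthogonal systems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachable linear system in $\mathbb R^d$ with an orthogonal system matrix and additive Gaussian noise can be made moment stable by arbitrarily small controls. We ask whether this remains true in a Hilbert space, for a system with one input and i.i.d. Gaussian noise entering through that input. Let $W$ be the squared norm of the input-to-state transfer function on the unit circle. Unconstrained controls can keep the second moment bounded exactly when $\log W\in L^1$. We prove that arbitrarily small controls can keep all moments bounded when $\log W\in L^p$ for some $p>2$. For each $p<2$ there is a system with $\log W\in L^p$ for which every bounded control fails. We also bound the critical control authority from both sides. For oscillators with angles $\theta_j\downarrow0$, under conditions on the spacings and couplings, it is of order $\limsup_j\sqrt{\theta_j}\log j$. In particular, it can be positive and finite.

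## 1. Introduction

This paper concerns the size of the controls needed to keep the moments of a noisy conservative system bounded in time. In finite dimensions the standard model is $X_{n+1}=AX_n+Bu_n+\xi_{n+1}$, with $A$ orthogonal, $(A,B)$ reachable and $\|u_n\|\le U$. Using the drift theorem of Pemantle and Rosenthal [14], Ramponi et al. [16] obtained mean-square boundedness when the *control authority* $U$ is large enough. They conjectured, among other things, that this restriction is unnecessary. Ganguly and Chatterjee [7, Proposition 3.7] removed it: for independent centered noise with moments of all orders, every $U>0$ suffices. Related finite-dimensional results, positive and negative, are in [4, 5, 19].

The result of Ganguly and Chatterjee is derived from a stability theorem which they prove in an arbitrary Hilbert space [7, Proposition 3.2]. Finite dimension enters through a right inverse of the reachability matrix, and no such inverse exists when one input acts on infinitely many modes. This suggests the following question.

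> *If an orthogonal system in a Hilbert space can be made moment stable at all, can this be done with arbitrarily small controls?*

We study the system
$$
X_{n+1}=AX_n+b\,(u_n+\xi_n),\qquad X_0=0, \tag{1.1}
$$
where $A$ is orthogonal, $b$ is a unit vector, the $\xi_n$ are i.i.d. standard normal, and $u_n$ is chosen before $\xi_n$ is seen. The noise enters through the actuator, so no failure can be blamed on noise in an unreachable direction. The *critical authority* $U_*$ is the infimum of those $U<\infty$ for which some policy with $|u_n|\le U$ achieves $\sup_n\mathbb E\|X_n\|^2<\infty$. We put $U_*=\infty$ if there is no such $U$.

Let $\mu$ be the spectral measure of $A$ at $b$, and define on the unit circle
$$
W(z)=\int\frac{\mu(d\zeta)}{|z-\zeta|^2}\in[1/4,\infty]. \tag{1.2}
$$
Off the spectrum of $A$, this equals $\|(z-A)^{-1}b\|^2$. Without a bound on the controls, the second moment can be kept bounded if and only if $\log W\in L^1$ (Proposition 2.8). This is a version of the classical Szegő–Kolmogorov formula of minimum variance control [1].

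We show that the corresponding exponent for bounded controls is $2$. If $\log W\in L^p$ for some $p>2$, then $U_*=0$ (Theorem 2.2). For every $p<2$ there are systems with $\log W\in L^p$ and $U_*=\infty$, so the answer to the question is no. Theorem 2.3 gives upper and lower bounds on $U_*$ that apply on the borderline.

For example, let $A$ rotate the $j$-th of infinitely many planes by $\theta_j=(\log(j+2))^{-\beta}$, and let the $j$-th component of $b$ have length proportional to $j^{-3/4}$. There are four regimes (Example 3.2).

| Exponent | Can the second moment be kept bounded? |
|---|---|
| $0<\beta\le1$ | Not by any control |
| $1<\beta<2$ | By unconstrained controls, but by no bounded control |
| $\beta=2$ | By bounded controls, with a threshold $0<U_*<\infty$ |
| $\beta>2$ | By arbitrarily small controls |

The obstruction comes from rare bursts of noise. Informally, a burst that overpowers the actuator for $T$ steps has probability about $e^{-CU^2T}$. After it, the controller can attenuate a frequency band of width $\ell$ by a factor no better than $e^{-C/(\ell T)}$. The balance is $e^{-CU/\sqrt\ell}$, and this square root is the source of the exponent $2$.

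For deterministic conservative systems in infinite dimensions, Slemrod [18] proved strong stabilization results with bounded feedback, and Gibson [8] showed that compact feedback cannot give uniform exponential decay. We know of no earlier result on the control authority needed against persistent noise in this setting. Our problem is also related to noise shaping for quantizers. There, for bounded signals, the optimal error is exponentially small in the oversampling ratio [9], and large deviations yield lower bounds [10].

Several ingredients are adapted from elsewhere. Passing a clipping error to a further stage is familiar from cascaded sigma–delta modulators [13] and from the iteration of Lyubarskii and Vershynin [11]. Lowering the gain to avoid saturation is the idea of gain scheduling [12]. The functions in Lemma 2.10 follow the constructions of Carleson [3] and of Taylor and Williams [20].

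Section 2 states and proves the general results. Section 3 applies them to systems of oscillators and to the dependence of the moment bounds on the dimension.

*Notation and terminology:* $\mathbb D$ is the unit disc, $\mathbb T$ its boundary, and $m$ normalized Lebesgue measure on $\mathbb T$. The Poisson integral of $\phi$ is $P[\phi]$. We use standard facts on Hardy spaces from [6]. A real sequence $f=(f_n)_{n\ge0}$ is identified with $\sum f_nz^n$, so products are convolutions. The norms $\|f\|_1,\|f\|_2$ are sequence norms, while $\|h\|_\infty=\sup_{\mathbb D}|h|$.

A *filter* is a function $h\in H^\infty$ with real coefficients and $h(0)=1$. For a filter, $((h-1)f)_n$ depends only on $f_0,\dots,f_{n-1}$, and $\|h-1\|_2^2\le\|h\|_\infty^2-1$. If $\varphi\ge0$ is bounded, invariant under conjugation, and $\int\log\varphi\,dm=0$, there is an outer filter with $|h|^2=\varphi$ a.e. We write $\operatorname{sat}_a$ for the projection of $\mathbb R$ onto $[-a,a]$. Constants $C,c>0$ are absolute unless a dependence is indicated.

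## 2. Mathematical framework and main results

### 2.1. Bounds on the critical authority

The following assumption is in force throughout.

**Assumption 2.1.** In (1.1):

- (a) $A$ is an invertible linear isometry of a real separable Hilbert space $\mathbb H$, and $\|b\|=1$;
- (b) $\xi_0,\xi_1,\dots$ are independent standard normal variables;
- (c) $u_n$ is real and measurable with respect to $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$.

A sequence $u$ as in (c) is a *policy*. It has *authority* $U$ if $|u_n|\le U$ for all $n$. The past noise can be recovered from the past states and controls, so policies are history-dependent state feedbacks. A different initial state adds $A^nx_0$ to $X_n$ and does not affect boundedness of moments.

The probability measure $\mu$ is defined by $\langle A^nb,b\rangle=\int\zeta^n\mu(d\zeta)$. It is invariant under conjugation and is carried by the spectrum $\Sigma\subset\mathbb T$ of $A$. Put $D(z)=\operatorname{dist}(z,\Sigma)$ and $\Sigma_\delta=\{z\in\mathbb T:D(z)\le\delta\}$. With $I$ ranging over arcs, define
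$$
\Lambda_-=\limsup_{m(I)\to0}\ \sqrt{m(I)}\ \operatorname*{ess\,inf}_I\log W,
\qquad
\Lambda_+=\limsup_{\delta\to0}\ \sqrt{m(\Sigma_\delta)}\ \log\frac1\delta .
$$

**Theorem 2.2.** *Suppose that $\int(\log^+(W/\lambda))^p\,dm\le Q$ for some $p>2$ and $\lambda,Q\in(0,\infty)$. Then for every $U>0$ there is a policy of authority $U$ such that, for all $r\ge2$,*
$$
\sup_n\mathbb E\|X_n\|^r\le C(p,Q,U,r)\,\lambda^{r/2}.
$$

**Theorem 2.3.** *There is an absolute constant $C$ such that*
$$
\Lambda_-/400\le U_*\le C\Lambda_+ .
$$
*Moreover, if $r\ge1$ and $U>C\sqrt r\,\Lambda_+$, then some policy of authority $U$ achieves $\sup_n\mathbb E\|X_n\|^r<\infty$.*

**Remark 2.4.**

- Theorem 2.2 places no restriction on $\Sigma$, which may be the whole circle. Example 3.2 shows that it fails for every $p<2$.
- We have $W\le D^{-2}$. If $\log D\in L^2(m)$, then $\Lambda_+=0$ and hence $U_*=0$. We do not know whether $\log W\in L^2$ alone is sufficient.
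- The two bounds in Theorem 2.3 match up to constants for the systems of Corollary 3.1. We do not claim this for general $(A,b)$.
- Unlike those of [7], our policies use the entire history.

*Proof of Theorem 2.3.* Suppose $400U<\Lambda_-$. Then for some $\varepsilon>0$ there are arcs of half-length $\ell\to0$ on which $\log W\ge(400U+\varepsilon)/\sqrt\ell$ a.e. By Proposition 2.9, every policy of authority $U$ has $\sup_n\mathbb E\|X_n\|^2\ge e^{\varepsilon/(2\sqrt\ell)}$ for all these small $\ell$. Hence the supremum is infinite. The upper bounds follow from Proposition 2.12. ∎

We first express the dynamics in terms of $W$. For a real sequence $f$, let
$$
x_n[f]=\sum_{j\le n}f_jA^{n-j}b,\qquad \mathcal E(f)=\sum_{n\ge0}\|x_n[f]\|^2 .
$$
Then $X_{n+1}=x_n[\xi+u]$. With $x_{-1}=0$,
$$
x_n[hf]=\sum_{j\le n}f_j\,x_{n-j}[h],\qquad |f_n|\le\|x_n[f]\|+\|x_{n-1}[f]\|. \tag{2.1}
$$
The identity in the next lemma is a form of the local Dirichlet integral [17].

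**Lemma 2.5.** *If $f\in H^2$, then $\mathcal E(f)=\int|f|^2W\,dm$. If $f\neq0$ and $\mathcal E(f)<\infty$, then $f\in H^2$, $\log W\in L^1$, and*
$$
|f(z)|^2\le\frac{1+|z|}{1-|z|}\ \mathcal E(f)\,e^{-P[\log W](z)},\qquad z\in\mathbb D. \tag{2.2}
$$

*Proof.* By the spectral theorem, $\|x_n[f]\|^2=\int|c_n(\zeta)|^2\mu(d\zeta)$, where $c_n(\zeta)$ is the $n$-th Taylor coefficient of $f(z)/(1-\zeta z)$. For $f\in H^2$ this quotient is in the Smirnov class. Hence $\sum_n|c_n(\zeta)|^2=\int|f|^2|1-\zeta z|^{-2}dm$, both sides possibly infinite. Integrating in $\zeta$ gives the identity.

If $\mathcal E(f)<\infty$, then $f\in H^2$ by (2.1). For $f\ne0$ we have $\log|f|\in L^1$, and therefore $\log W\in L^1$. Finally,
$$
\log|f(z)|^2+P[\log W](z)\le P[\log(|f|^2W)](z)\le\log P[|f|^2W](z),
$$
and the Poisson kernel is at most $(1+|z|)/(1-|z|)$. ∎

### 2.2. Stabilization with arbitrarily small controls

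We use two Gaussian inequalities. Let $Z$ be a standard normal vector and $F$ an odd Lipschitz map between Euclidean spaces.

- If $F$ is real valued with Lipschitz constant $L$, then $\mathbb P(|F(Z)|>t)\le2e^{-t^2/(2L^2)}$ [2, Theorem 5.6].
- For $r\ge2$, $\mathbb E\|F(Z)\|^r\le C_r\,\mathbb E\|\nabla F(Z)\|_{HS}^r$, where $\nabla F$ is the Jacobian and $C_r$ depends only on $r$. This is the Maurey–Pisier inequality [15, Theorem 2.2] in a Euclidean norm.

*Proof of Theorem 2.2.* Choose $\Gamma>1$ with $\Gamma^{p-1}\ge Q$ and $\Gamma^{p-2}\ge72$. Put $L_k=\Gamma^k$, and for $k\ge1$ let
$$
\phi_k=(\log(W/\lambda)-L_k)^+,\qquad a_k=\int\phi_k\,dm\le QL_k^{1-p}\le1 .
$$
Let $h_k$ be the outer filter with $|h_k|^2=e^{a_k-\phi_k}$. Then
$$
\|h_k-1\|_\infty\le3,\qquad\|h_k-1\|_2^2\le2a_k,\qquad\mathcal E(h_k)\le3\lambda e^{L_k}. \tag{2.3}
$$

Set $U_k=2^{-k}U$ and $e^0=\xi$. Applying saturation coordinatewise, define
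$$
y^k=(h_k-1)e^{k-1},\qquad e^k=\operatorname{sat}_{U_k}(y^k)-y^k,\qquad u=\sum_{k\ge1}\operatorname{sat}_{U_k}(y^k).
$$
For $k\ge1$, the variables $y^k_n$ and $e^k_n$ are $\mathcal F_n$-measurable and vanish when $n<k$. Thus $u$ is a policy of authority $U$. Since $\operatorname{sat}_{U_k}(y^k)=h_ke^{k-1}-e^{k-1}+e^k$, the sum telescopes:
$$
\xi+u=\sum_{k\ge0}h_{k+1}e^k. \tag{2.4}
$$

The function $t\mapsto\operatorname{sat}_a(t)-t$ is odd and $1$-Lipschitz. So on any finite time interval, $y^k$ and $e^k$ are odd functions of $\xi$ which are $3^k$-Lipschitz in the Euclidean norm. A single coordinate $y^k_n$ has Lipschitz constant at most $3^{k-1}\sqrt{2a_k}$. Consequently
$$
\varepsilon_k:=\sup_n\mathbb P(|y_n^k|>U_k)\le2\exp\Big(-\frac{U^2L_k^{p-1}}{36^kQ}\Big)\le2\exp\Big(-\frac{2^kU^2L_k}{Q}\Big).
$$

Fix $n$ and $k\ge1$, and consider
$$
F_k=x_n[h_{k+1}e^k]=\sum_{j\le n}e_j^k\,x_{n-j}[h_{k+1}]
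$$
as a function of $\xi_0,\dots,\xi_n$. Almost everywhere, $\nabla e^k_j=-\mathbf 1_{\{|y^k_j|>U_k\}}\nabla y_j^k$, and the Jacobian of $y^k$ has operator norm at most $3^k$. Hence
$$
\|\nabla F_k\|_{HS}^2\le9^k\sum_{j\le n}\|x_{n-j}[h_{k+1}]\|^2\,\mathbf 1_{\{|y_j^k|>U_k\}}.
$$
The Maurey–Pisier inequality and Minkowski's inequality in $L^{r/2}$ give
$$
(\mathbb E\|F_k\|^r)^{1/r}\le C_r^{1/r}\,3^k\,(3\lambda e^{\Gamma L_k})^{1/2}\,\varepsilon_k^{1/r}.
$$
The same bound holds for $k=0$ with $\varepsilon_0=1$. These bounds do not depend on $n$. They are summable in $k$ because of the factor $2^k$ in the estimate of $\varepsilon_k$. By (2.4), $X_{n+1}=\sum_kF_k$, and the theorem follows. ∎

**Remark 2.6.** Under the hypothesis of Theorem 2.2, arbitrarily small controls still bound all moments if $b\xi_n$ is replaced by i.i.d. centered Gaussian vectors in the span of $b,Ab,\dots,A^Jb$. By linearity it suffices to treat the noise $A^ib\,\xi_n$. Repeat the proof with $1-(1-h_k)^{i+1}$ in place of $h_k$. This changes the bounds (2.3) by factors depending on $i$, which a larger $\Gamma$ absorbs. The resulting control $u'_n$ vanishes for $n\le i$ and depends only on $\xi_0,\dots,\xi_{n-i-1}$. The policy $u_n=u'_{n+i}$ then satisfies $\|X_{n+1}-A^ix_n[\xi+u']\|\le iU$.

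### 2.3. Lower bounds

The next lemma reduces lower bounds over all policies to a deterministic problem. For $U\in(0,\infty]$ and $y\in\mathbb R^T$, extended by zeros to a sequence, put
$$
\Phi(y)=\inf\{\mathcal E(y+g):\ g_0=0,\ |g_n|\le2U\text{ for all }n\}.
$$

**Lemma 2.7.** *Every policy of authority $U$ satisfies $\sup_n\mathbb E\|X_n\|^2\ge T^{-1}\,\mathbb E\,\Phi(\xi_0,\dots,\xi_{T-1})$.*

*Proof.* Assume that $S=\sup_n\mathbb E\|X_n\|^2$ is finite. Define $\Phi_R$ like $\Phi$, with the sum in $\mathcal E$ restricted to $n\le R$. It is finite and convex, hence continuous. Also $\Phi_R\uparrow\Phi$. Indeed, if $\Phi_R(y)$ stays bounded, then (2.1) bounds each coordinate of the near-minimizers, and we can pass to a coordinatewise convergent subsequence.

Let $\Delta_i=\mathbb E[\,\cdot\,|\mathcal F_{(i+1)T}]-\mathbb E[\,\cdot\,|\mathcal F_{iT}]$ and $f^i_n=\Delta_i(\xi_{iT+n}+u_{iT+n})$. Then $f^i=(\xi_{iT},\dots,\xi_{(i+1)T-1})+g$, where $g_0=0$ and $|g_n|\le2U$. The inputs before time $iT$ are annihilated by $\Delta_i$, so $\Delta_iX_{iT+n+1}=x_n[f^i]$.

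By orthogonality, $\sum_i\mathbb E\|\Delta_iX_n\|^2\le S$. Summing over $1\le n\le NT+R+1$ gives
$$
(NT+R+1)S\ge\sum_{i<N}\mathbb E\sum_{n\le R}\|x_n[f^i]\|^2\ge N\,\mathbb E\,\Phi_R(\xi_0,\dots,\xi_{T-1}).
$$
Let $N\to\infty$ and then $R\to\infty$. ∎

**Proposition 2.8.** *The infimum of $\sup_n\mathbb E\|X_n\|^2$ over all policies, bounded or not, is $G=\exp\int\log W\,dm\in(0,\infty]$.*

*Proof.* Take $T=1$ and $U=\infty$. By Lemma 2.5 at $z=0$, $\Phi(y)\ge Gy^2$ for $y\ne0$. Lemma 2.7 gives the lower bound. If $G<\infty$, let $h$ be the outer filter with $|h|^2=G/W$, and take $u=(h-1)\xi$. By (2.1), $\mathbb E\|X_{n+1}\|^2=\sum_{j\le n}\|x_j[h]\|^2\le\mathcal E(h)=G$. ∎

**Proposition 2.9.** *For every $U\in(0,\infty)$ there is $\ell_0\in(0,1)$ with the following property. Suppose that $L\ge0$ and $W\ge e^L$ a.e. on an arc of half-length $\ell\le\ell_0$. Then every policy of authority $U$ satisfies*
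$$
\sup_n\mathbb E\|X_n\|^2\ge\exp\Big(\frac L2-\frac{200\,U}{\sqrt\ell}\Big).
$$

*Proof.* Let $I$ be the arc and $\omega=e^{i\theta}$ its midpoint. Put $T=\lceil1/(U\sqrt\ell)\rceil$ and $\rho=1-1/T$. For $\ell_0$ small we have $T\ge2$, $U^2T\ge36$ and $\alpha:=\ell T/(2\pi)<1$.

*Step 1: a burst of noise.* Since $\sum_{j<T}\rho^j\ge T/2$, there is $\psi\in\{0,\pi/2\}$ such that $c_j=\cos(j\theta-\psi)$ satisfies $\sum_{j<T}c_j^2\rho^j\ge T/4$. Taking the real part after multiplication by $e^{-i\psi}$, we obtain
$$
\Big|\sum_{j<T}c_j(\rho\omega)^j\Big|\ge T/4 .
$$
Let $c=(c_j)_{j<T}$ and
$$
\mathcal G=\Big\{\gamma\in\mathbb R^T:\ \max_{k\le T}\Big|\sum_{j<k}\gamma_j\omega^j\Big|\le2\sqrt T\Big\}.
$$
By Kolmogorov's maximal inequality, $\mathcal G$ has standard Gaussian measure at least $3/4$. On $\mathcal G$ we have $|\langle c,\gamma\rangle|\le2\sqrt T$. Shifting the Gaussian density gives
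$$
\mathbb P\big((\xi_j)_{j<T}\in16Uc+\mathcal G\big)\ge\tfrac34e^{-32U\sqrt T-128U^2T}\ge e^{-135U^2T}. \tag{2.5}
$$

*Step 2: estimates on a disc tangent to $\mathbb T$.* Let $f=16Uc+\gamma+g$, where $\gamma\in\mathcal G$ and $|g_n|\le2U$, and suppose $\mathcal E(f)<\infty$. Let $\mathcal D$ be the closed disc with center $\rho\omega$ and radius $1/T$, with the point $\omega$ removed.

On $\mathcal D$ we have $1-|z|\le|z-\omega|\le2/T$. Summation by parts gives $|\gamma(z)|\le6\sqrt T\le UT$ there. Hence
$$
|f(\rho\omega)|\ge4UT-UT-2UT=UT,\qquad(1-|z|)\,|f(z)|\le20U\quad(z\in\mathcal D). \tag{2.6}
$$

The harmonic measure of $I$ is at least $1/2$ inside the circle that meets $\mathbb T$ orthogonally at the ends of $I$. That circle has center $\omega\sec\ell$ and radius $\tan\ell$, so it encloses all $z$ with $|z-\omega|\le\ell/2$. At such points of $\mathbb D$, $P[\log W]\ge L/2-\log4$, and (2.2) yields
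$$
(1-|z|)\,|f(z)|\le3\,\mathcal E(f)^{1/2}e^{-L/4}. \tag{2.7}
$$

*Step 3: the cost of the burst.* Parametrize the boundary of $\mathcal D$ by $z(t)=\omega(\rho+e^{it}/T)$, $|t|\le\pi$. The bound (2.7) applies when $|t|\le\ell T/2$, which is a fraction $\alpha$ of the boundary. Moreover,
$$
1-|z(t)|\ge\tfrac12(1-|z(t)|^2)=\rho(1-\cos t)/T .
$$
The mean of $\log(1-\cos t)$ is $-\log2$, so the mean of $-\log(1-|z(t)|)$ is at most $\log(4T)$.

Apply the sub-mean-value inequality for $\log|f|$ on concentric circles increasing to this boundary. Fatou's lemma justifies the limit, since (2.6) and the concavity of $1-|z|$ provide an integrable majorant. We obtain
$$
\log(UT)\le\log(4T)+(1-\alpha)\log(20U)+\alpha\log\big(3\,\mathcal E(f)^{1/2}e^{-L/4}\big).
$$
Since $4\pi\log80<56$, this implies $\mathcal E(f)\ge U^2\exp(L/2-56/(\ell T))$. The same lower bound therefore holds for $\Phi$ on $16Uc+\mathcal G$. By Lemma 2.7 and (2.5),
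$$
\sup_n\mathbb E\|X_n\|^2\ge\frac{U^2}T\exp\Big(\frac L2-\frac{56}{\ell T}-135U^2T\Big)\ge\frac{U^2e^{-135U^2}}{T}\exp\Big(\frac L2-\frac{191U}{\sqrt\ell}\Big).
$$
For small $\ell$ the prefactor exceeds $e^{-9U/\sqrt\ell}$. ∎

### 2.4. Stabilization above a threshold

The policy of Section 2.2 divides the authority among infinitely many stages, which is too wasteful on the borderline. Here we divide time into episodes, and at most two episodes use a substantial control at any moment.

Throughout this subsection, $\Lambda_+<\Lambda<\infty$. We take $M_0$ to be a large integer and put $M_k=M_0^{2^k}$.

**Lemma 2.10.** *There is an absolute constant $C_1$ such that, for all sufficiently large $M_0$, there are filters $h_k,q_k$, $k\ge0$, with $h_k=q_kh_{k+1}$ and*
$$
\prod_k\|q_k\|_\infty\le2,\qquad\|h_k-1\|_2^2\le\frac{C_1\Lambda^2}{\log M_k},\qquad\|x_n[h_k]\|\le\frac{M_k}{(1+n)^8}.
$$

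*Proof.* Let $\delta_k=M_k^{-1/18}$. Take a maximal subset of $\Sigma$ whose points are more than $\delta_k$ apart, and let $N_k$ be its union with its complex conjugate. A packing argument gives $\delta_k\#N_k\le4\pi m(\Sigma_{\delta_k})$. Define
$$
F_k(z)=18\log M_k\sum_{\zeta\in N_k}\frac{\delta_k}{1+\delta_k-\bar\zeta z},\qquad a_k=18\,\delta_k\,\#N_k\log M_k\le\frac{C\Lambda^2}{\log M_k}.
$$
Choose $M_0$ so large that $\sum_ka_k\le1/2$.

In $\mathbb D$, each fraction has real part at least $\delta_k^2/(\delta_k+|z-\zeta|)^2$. Hence $\operatorname{Re}F_k\ge0$, and $\operatorname{Re}F_k(z)\ge2\log M_k$ when $D(z)\le\delta_k$. Also $0\le F_k(0)\le a_k$ and
$$
|F_k^{(i)}(z)|\le i!\,a_k\,D(z)^{-i-1},\qquad i\ge0. \tag{2.8}
$$
Set $q_k=\exp(F_k(0)-F_k)$ and $h_k=\prod_{j\ge k}q_j$. Since $\|q_k\|_\infty\le e^{a_k}$, the first two assertions follow.

If $\delta_{j+1}<D(z)\le\delta_j$ with $j\ge k$, then $|h_k(z)|\le2M_j^{-2}=2\delta_{j+1}^{18}\le2D(z)^{18}$. Thus $|h_k|\le2(D/\delta_k)^{17}$ throughout $\mathbb D$. By (2.8), $|h_k^{(i)}|\le C|h_k|D^{-2i}$ for $i\le8$.

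For $\zeta\in\Sigma$, the function $h_k(z)/(1-\zeta z)$ and its first eight derivatives are therefore bounded by $C|h_k|D^{-17}\le C\delta_k^{-17}$. By Cauchy's estimate, its $n$-th coefficient is at most $C\delta_k^{-17}(1+n)^{-8}$ in modulus. The spectral formula in the proof of Lemma 2.5 gives the same bound for $\|x_n[h_k]\|$. Finally, $C\delta_k^{-17}\le M_k$ when $M_0$ is large. ∎

The next lemma treats the noise of a single episode.

**Lemma 2.11.** *Let $\nu\ge1$ and $U^2\ge72C_1(\nu+7)\Lambda^2$, and let $M_0$ be sufficiently large. Let $k_0\ge0$ and $1\le T\le M_{k_0}^2$. Let $\eta_0,\dots,\eta_{T-1}$ be independent standard normal variables, and put $\eta_n=0$ for $n\ge T$.*

*There are an integer $K\ge k_0$, determined by $\eta$, and a sequence $g$, with $g_n$ determined by $\eta_0,\dots,\eta_{n-1}$, such that:*

- *(a) $\mathbb P(K>k)\le M_k^{-\nu}$ for $k\ge k_0$;*
- *(b) $|g_n|\le U/3$ for $n\le T+M_K$, and $|g_{T+M_K+t}|\le96(M_0/2+t)^{-4}$ for $t\ge0$;*
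- *(c) $\|x_n[\eta+g]\|\le CM_K^8(1+n)^{-2}$ for $n\ge0$.*

*Proof.* Given switching times $0=t_{k_0-1}\le t_{k_0}\le t_{k_0+1}\le\cdots$, define $w^{k_0}=\eta$ and
$$
w^{k+1}_n=\begin{cases}(q_kw^k)_n,&n<t_k,\\ \eta_n,&n\ge t_k.\end{cases}
$$
Then $h_{k+1}w^{k+1}$ agrees with $h_kw^k$ before time $t_k$. Since $w^k_n=\eta_n$ for $n\ge t_k$ and $\|q_k\|_\infty\ge1$,
$$
\|w^{k+1}\|_2^2\le\|q_k\|_\infty^2\sum_{n<t_k}(w_n^k)^2+\sum_{n\ge t_k}(w_n^k)^2\le\|q_k\|_\infty^2\|w^k\|_2^2 .
$$
Hence, for every choice of switching times,
$$
\|w^k\|_2\le2\|\eta\|_2. \tag{2.9}
$$

We now choose the times recursively. Let $t_k$ be the first $n\in[t_{k-1},T+M_k]$ at which
$$
|((h_k-1)w^k)_n|>U/3\qquad\text{or}\qquad\sum_{j<n}\eta_j^2>M_k^4 .
$$
If there is no such $n$, put $t_k=\infty$ and $K=k$, and stop. By (2.9) and $\|h_k-1\|_2\to0$, the recursion always stops. Define
$$
g_n=((h_k-1)w^k)_n\qquad\text{for }t_{k-1}\le n<t_k .
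$$
The tests at time $n$ and the value $g_n$ use only $\eta_0,\dots,\eta_{n-1}$. By induction on $k$, $\eta+g$ agrees with $h_kw^k$ before time $t_k$. Thus $\eta+g=h_Kw^K$.

(a) On $\{K>k\}$, the vector $(t_{k_0},\dots,t_k)$ takes at most
$$
\prod_{j=k_0}^k(T+M_j+1)\le\prod_{j\le k}M_j^3\le M_k^6
$$
values. For each deterministic choice of this vector, $((h_k-1)w^k)_{t_k}$ is linear in $\eta$. By (2.9), it is a centered Gaussian variable of variance at most $4\|h_k-1\|_2^2$. Also $\mathbb E\,e^{\|\eta\|_2^2/4}=2^{T/2}$. A union bound gives, for $M_0$ large,
$$
\mathbb P(K>k)\le2M_k^6\exp\Big(-\frac{U^2\log M_k}{72C_1\Lambda^2}\Big)+2^{T/2}e^{-M_k^4/4}\le M_k^{-\nu}.
$$

(b) The first bound holds by construction. Since $t_K=\infty$, we have $\|\eta\|_2\le M_K^2$. The sequence $w^K$ vanishes from time $T+M_K/2$ onward, so it has at most $2M_K^2$ nonzero entries. By (2.9), $\|w^K\|_1\le3M_K^3$. Now (2.1) and Lemma 2.10 give
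$$
\|x_n[\eta+g]\|\le3M_K^4\max_{j\le n,\ j<T+M_K/2}(1+n-j)^{-8}. \tag{2.10}
$$
For $n=T+M_K+t$ we have $\eta_n=0$. Hence (2.1) and (2.10) yield
$$
|g_n|\le6M_K^4(M_K/2+t)^{-8}\le96(M_0/2+t)^{-4}.
$$

(c) For $n\le4M_K^2$, bound the maximum in (2.10) by $1$. For larger $n$, use $1+n-j\ge(1+n)/2$. ∎

**Proposition 2.12.** *There is an absolute constant $C$ such that, if $r\ge1$ and $U\ge C\sqrt r\,\Lambda$, some policy of authority $U$ achieves $\sup_n\mathbb E\|X_n\|^r<\infty$.*

*Proof.* Put $\nu=16r+1$. With $C^2=1728C_1$, Lemma 2.11 applies. Take $M_0\ge8$ large enough for that lemma and for
$$
96\sum_{t\ge0}(M_0/2+t)^{-4}\le U/3 .
$$

Divide time into consecutive episodes as follows. An episode of *index* $i$ has length $T=M_i$. Apply Lemma 2.11 to the noise arriving during it, with $k_0=(i-1)^+$, and call the resulting $K$ its *level*. The first episode has index $0$. Each later episode has index equal to the level of its predecessor, which is known when the predecessor ends. Let $u$ be the sum of the controls $g$ of all episodes, each shifted to its starting time. This is a policy.

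Let $s_0<s_1<\cdots$ be the starting times. The local time $T+M_K$ of episode $l$ corresponds to time $s_{l+2}$. So when $s_l\le n<s_{l+1}$, part (b) shows that episodes $l$ and $l-1$ each contribute at most $U/3$ to $|u_n|$. All earlier episodes together contribute at most $U/3$, by the choice of $M_0$. Thus $u$ has authority $U$.

Let $Y_s=M_K^8$ if an episode of level $K$ starts at time $s$, and let $Y_s=0$ if no episode starts then. By linearity and part (c),
$$
\|X_{n+1}\|\le C\sum_{s\le n}\frac{Y_s}{(1+n-s)^2}.
$$
By Minkowski's inequality, it remains to show that $\sup_s\mathbb EY_s^r<\infty$.

Let $\pi_k(s)$ be the probability that an episode of level $k$ starts at $s$, with $\pi_k(s)=0$ for $s<0$. For $k\ge1$ there are two ways in which this can happen.

- The episode has $k_0\le k-1$ and $K>k-1$. Whether an episode starts at $s$, and its index, are determined by $\mathcal F_s$. By part (a), this case has probability at most $M_{k-1}^{-\nu}$.
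- The episode has $k_0=k$. Its predecessor then has level $k+1$, and hence index at most $k+2$.

Therefore
$$
\pi_k(s)\le M_{k-1}^{-\nu}+\sum_{i=0}^{k+2}\pi_{k+1}(s-M_i).
$$
Since $2(k+3)M_k^{-\nu}\le M_{k-1}^{-\nu}$, induction on $s$ gives $\pi_k(s)\le2M_{k-1}^{-\nu}$ for all $k\ge1$. Finally,
$$
\mathbb EY_s^r\le M_0^{8r}+2\sum_{k\ge1}M_{k-1}^{16r-\nu}=M_0^{8r}+2\sum_{k\ge0}M_k^{-1}<\infty .\qquad∎
$$

## 3. Applications

An *oscillator system* is (1.1) on $\mathbb H=\ell^2(\mathbb N;\mathbb R^2)$, where $A$ rotates the $j$-th plane by an angle $\theta_j\in(0,\pi)$, and $b=(b_j)$ with $\sum|b_j|^2=1$. Its spectral measure is
$$
\mu=\tfrac12\sum_j|b_j|^2\big(\delta_{e^{i\theta_j}}+\delta_{e^{-i\theta_j}}\big).
$$

### 3.1. Oscillators with accumulating frequencies

**Corollary 3.1.** *Suppose that $\theta_j$ decreases strictly to $0$ and that $\theta_j-\theta_{j+1}=O(1/j)$. Suppose also that $\inf_jj^a|b_j|>0$ for some $a\in(1/2,1)$. Put $\Theta=\limsup_j\sqrt{\theta_j}\,\log j\in[0,\infty]$. Then, with absolute constants $c,C>0$,*
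$$
c\,(1-a)\,\Theta\le U_*\le C\,\Theta .
$$

The spacing condition holds automatically if the gaps $\theta_j-\theta_{j+1}$ are nonincreasing.

*Proof.* There is $c'>0$ such that, whenever $\theta_{k+1}<|\theta|\le\theta_k$,
$$
W(e^{i\theta})\ge\frac{|b_k|^2}{2(\theta_k-\theta_{k+1})^2}\ge c'k^{2-2a}. \tag{3.1}
$$
Hence $W\ge c'j^{2-2a}$ a.e. on the arc $|\theta|\le\theta_j$. This gives $\Lambda_-\ge2(1-a)\Theta/\sqrt\pi$.

For every $j$, the set $\Sigma_\delta$ is covered by that arc and the $\delta$-neighborhoods of $e^{\pm i\theta_1},\dots,e^{\pm i\theta_j}$. Therefore
$$
m(\Sigma_\delta)\le\theta_j/\pi+j\delta. \tag{3.2}
$$
Taking $j=\lceil\delta^{-1/2}\rceil$ gives $\Lambda_+\le2\Theta$. Now apply Theorem 2.3. ∎

**Example 3.2.** Let $\theta_j=(\log(j+2))^{-\beta}$ with $\beta>0$, and let $|b_j|$ be proportional to $j^{-3/4}$. The gaps are comparable to $j^{-1}(\log(j+2))^{-1-\beta}$.

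If $\beta\le1$, then (3.1) gives $\int\log W\,dm=\infty$. By Proposition 2.8, no policy bounds the second moment.

If $\beta>1$, then $W\le D^{-2}$ and (3.2) give $m\{\log W>t\}=O(t^{-\beta})$. Thus $\log W\in L^p$ for every $p<\beta$, and an unconstrained linear policy bounds the second moment. Since $\Theta=\lim_j(\log j)^{1-\beta/2}$, Corollary 3.1 gives
$$
U_*=\infty\quad(1<\beta<2),\qquad0<U_*<\infty\quad(\beta=2),\qquad U_*=0\quad(\beta>2).
$$
This proves the table in the introduction. Choosing $\max(1,p)<\beta<2$ shows that Theorem 2.2 fails for every $p<2$.

### 3.2. Summable couplings and dependence on the dimension

Small controls suffice, wherever the frequencies lie, if the couplings decay fast enough.

**Corollary 3.3.** *Suppose that $\mu$ is purely atomic and $S=\sum_\zeta\mu(\{\zeta\})^{1/2}<\infty$. Then for every $U>0$ there is a policy of authority $U$ with*
$$
\sup_n\mathbb E\|X_n\|^r\le C(U,r)\,S^r\qquad\text{for all }r\ge2 .
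$$
*In particular, if $\mathbb H=\mathbb R^d$, the bound $C(U,r)\,d^{r/2}$ can be achieved for every orthogonal $A$ and every unit vector $b$. The order $d^{r/2}$ cannot be improved, even with unconstrained controls.*

*Proof.* Fix $t\ge1$. Remove from $\mathbb T$ the points within distance $\mu(\{\zeta\})^{1/2}/(S\sqrt t)$ of each atom $\zeta$. The removed set has measure at most $t^{-1/2}$. Since $\int_{|z-\zeta|\ge\delta}|z-\zeta|^{-2}dm\le C/\delta$, the integral of $W$ over the remaining set is at most $CS^2\sqrt t$. By Markov's inequality,
$$
m\{W>tS^2\}\le Ct^{-1/2}.
$$
So Theorem 2.2 applies with $p=3$, $\lambda=S^2$ and an absolute constant $Q$.

In $\mathbb R^d$ there are at most $d$ atoms, so $S^2\le d$. If $A$ permutes the coordinates cyclically and $b$ is a coordinate vector, then $W(z)=d/|z^d-1|^2$. Proposition 2.8 then gives $\sup_n\mathbb E\|X_n\|^2\ge d$ for every policy, and Jensen's inequality handles $r>2$. ∎

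The policy of [7, Proposition 3.7] is scaled by the inverse of the reachability matrix, whose norm is not controlled by $d$. For the system (1.1), Corollary 3.3 removes this dependence.

For random frequencies, the summability condition is also necessary, and the intermediate regimes of Example 3.2 do not occur.

**Corollary 3.4.** *Consider an oscillator system with fixed $b$, whose angles are independent and uniform on $(0,\pi)$, independent of the noise and known to the controller. For almost every choice of the angles:*

- *(i) if $\sum_j|b_j|<\infty$, then for every $U>0$ some policy of authority $U$ bounds all moments;*
- *(ii) if $\sum_j|b_j|=\infty$, then no policy bounds the second moment.*

*Proof.* Part (i) follows from Corollary 3.3, because $S\le\sqrt2\sum_j|b_j|$.

For (ii), fix $\theta\in(0,\pi)$. The events $\{|\theta-\theta_j|\le|b_j|\}$ are independent and have probability at least $|b_j|/\pi$. By the Borel–Cantelli lemma, infinitely many of them occur almost surely. Each contributes at least $1/2$ to $W(e^{i\theta})$. By Fubini's theorem and symmetry, almost surely $W=\infty$ a.e., and Proposition 2.8 applies. ∎
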